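# The Price of a Short Feedback Delay under Sampling and Transmission Constraints: Sharp Second-Order Laws for the Age of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampler and a transmitter update a monitor over an erasure channel with success probability $q$. They have a sampling budget $f_s$ and a transmission budget $f_r$, and each ACK/NACK returns after a delay. Banerjee and Ulukus approximated the optimal average age within a factor of 4, using bounds that do not involve the delay. We determine what a short delay costs. Let $\Lambda=\max\{1/f_s,1/(qf_r)\}$. For $q\le 1/2$ and i.i.d. delays of finite variance, the optimum over all causal policies is $\Lambda/2$ plus the value of a deterministic variational problem, up to an error that we bound uniformly in all parameters. The delay law enters this problem through one number, an effective round-trip time $\delta$.

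The error is negligible on very lossy links, for a range of delays $\delta\ll\Lambda$ that we specify. In this range, with $f_s\ge qf_r$, the excess over $\Lambda/2$ is asymptotic to $\gamma\sqrt{\delta\Lambda}$ when samples are scarce and to $\frac12\alpha^2(\delta^2\Lambda)^{1/3}$ when they are plentiful. Here $\gamma$ is an explicit function of $f_s/(qf_r)$, and $-\alpha$ is the largest zero of the derivative of the Airy function. For a fixed delay in the same range, every feasible mixture of their MMSE-threshold policies has an excess of order at least $\sqrt{\delta\Lambda}$, so that class misses the second law. Finally, for a fixed delay $d$ with $1\ll d\ll\Lambda$, and with $q<1$ and $f_s/f_r$ held constant, we find the limit of the excess divided by $d$.

## I. Introduction

The age of information measures how recent a monitor's knowledge of a remote source is [3]. Taking a measurement and sending a packet draw on different resources. Banerjee and Ulukus therefore studied a slotted erasure link with one budget for each operation. They solved the problem for instantaneous feedback in [2] and treated delayed feedback in [1].

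The latter work introduces the $(W,R)_d$ policies, which compare a minimum mean-squared error (MMSE) estimate of the age with a threshold. It proves a 4-approximation guarantee for every delay process independent of the channel, and it computes the best mixture of these policies for a fixed delay. Its lower bounds on the optimum come from the problem without delay. It therefore leaves open how the optimal age depends on the delay, and whether thresholding an age estimate is the right response to it.

We answer these questions for delays that are short compared with $\Lambda$, the smallest mean time between deliveries that the budgets allow. The mechanism is as follows. On a lossy link, waiting for each feedback message makes a delivery very slow. A transmitter that does not wait wastes budget, because it keeps sending after a success it has not yet heard about.

Suppose that it generates successes at rate $\mu$ while active, and that it can afford $K\ge1$ samples per delivery. With a round trip of about $\delta$, the waste adds an age of order $\Lambda\delta\mu$. Stale packets add $1/(K\mu)$, and the randomness of the delivery time adds $1/(\mu^2\Lambda)$. Balancing these terms suggests a price of order $\sqrt{\delta\Lambda/K}+(\delta^2\Lambda)^{1/3}$, which is much larger than the delay itself.

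Our results make this picture exact.

- Theorem 1 reduces the partially observed control problem to a deterministic one, up to a controlled error. It holds for $q\le1/2$, all budgets, and all i.i.d. delays of finite variance, with feedback possibly out of order.
- Theorem 2 and Corollary 1 evaluate that problem. They give a square-root law and a two-thirds law, with sharp constants, where the error is negligible.
- Theorem 3 covers links of any fixed quality $q<1$, for a fixed delay $1\ll d\ll\Lambda$.
- Theorem 4 shows that, for a fixed delay, the $(W,R)_d$ class cannot attain the two-thirds law.

Earlier work on late feedback is mainly about policy design. Pan et al. [4] optimize a sampler that waits for each feedback message, and Liyanaarachchi and Ulukus [5] show that sampling before the ACK can help. Zhao and Kadota [6] use MMSE estimates in a Max-Weight scheduler. Zhu et al. [7] give a policy for delayed feedback under a transmission budget, and a lower bound for the case of no feedback. Munari and Badia [8] compare perfect feedback with none. We know of no earlier converse for the model of [1] that grows with the delay.

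Several ingredients have precedents. Sending several copies and then pausing to listen is a known ARQ technique; see Lucani et al. [9]. Replacing a discrete schedule by a variational problem is used in inspection theory [10]. The quadratic program that defines $\delta$ is of the Motzkin–Straus type [11].

We do not find the exact optimum for given finite parameters. We also obtain nothing new for delays comparable to $\Lambda$ or for dependent delays.

## II. System Model and Problem Formulation

We use the model of [1] with i.i.d. delays. In each slot $t\ge1$, the sampler-transmitter pair idles, retransmits its stored packet, or samples and transmits a new packet that replaces the stored one. A transmission succeeds if $Z(t)=1$, where the $Z(t)$ are i.i.d. Bernoulli with mean $q\in(0,1)$. Its ACK/NACK, labeled with $t$, arrives at the end of slot $t+d(t)$. A stored packet is deleted when its ACK arrives.

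The delays $d(t)\in\mathbb N_0$ are i.i.d. and independent of the channel. We write $D(t)=d(t)+1$ for the round-trip time and $D$ for a generic copy. We put $\bar F(x)=\mathbb P(D>x)$ and assume $\mathbb E[D^2]<\infty$.

Let $\Gamma(t)$ be the generation slot of the freshest packet at the monitor at the beginning of slot $t$, with $\Gamma(1)=0$. The age is $v(t)=t-\Gamma(t)$. A policy $\pi$ may use the delay law, private randomness, its past actions, and the feedback received so far. Let $\Delta_d(\pi)$, $\nu_s(\pi)$ and $\nu_r(\pi)$ be the upper limits of the expected time averages of the age, the samples, and the transmissions. The problem is

$$\Delta_d^*=\inf\{\Delta_d(\pi):\ \nu_s(\pi)\le f_s,\ \nu_r(\pi)\le f_r\},\qquad f_s,f_r\in(0,1].\tag{1}$$

Throughout, we write

$$r=1-q,\quad h=-\ln r,\quad \Lambda_s=\frac1{f_s},\quad \Lambda_r=\frac1{qf_r},\quad \Lambda=\max\{\Lambda_s,\Lambda_r\},\quad K=\frac{\Lambda_r}{\Lambda_s},\quad \ell=\frac{\mathbb E[D^2]}{\mathbb E[D]}.$$

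The letter $C$ denotes an absolute constant, and $C_\epsilon$ a constant that depends only on $\epsilon$. Both may change from line to line.

The known results give

$$\Lambda/2\le\Delta_d^*\le4\Lambda.\tag{2}$$

The lower bound follows from [2, Theorem 1], which gives $(\Lambda+1)/2$ even with instantaneous feedback. For the upper bound, [1, Lemma 1] states that for $W\ge R$ the $(W,R)_d$ policy has $\nu_s\le1/R$, $\nu_r\le1/(q(W-R+1))$, and age at most $W+1/q$. Take $R=\lceil\Lambda_s\rceil$ and $W=R+\lceil\Lambda_r\rceil-1$.

Our policies proceed in i.i.d. cycles. Suppose that a cycle lasts $Y$ slots and is responsible for $n_s$ samples and $n_r$ transmissions. Suppose also that it leaves the monitor with a packet generated at most $a$ slots before its last slot. The age in the $j$th slot of the next cycle is then at most $a+j$, and $a$ is independent of that cycle. Wald's identity and the elementary renewal theorem give

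$$\nu_s\le\frac{\mathbb E n_s}{\mathbb EY},\qquad \nu_r\le\frac{\mathbb En_r}{\mathbb EY},\qquad \Delta_d(\pi)\le\frac{\mathbb EY+1}2+\mathbb Ea+\frac{\operatorname{Var}Y}{2\,\mathbb EY}.\tag{3}$$

Without delay, the pair can idle for $\lceil\Lambda\rceil$ slots and then repeat one sample until it is delivered. By (3), the age is at most $\Lambda/2+2/q$. Thus the *excess age* $\Delta_d^*-\Lambda/2$ equals the price of the delay to within $2/q$.

## III. Optimal Age and Policy Design for I.I.D. Feedback Delays

### A. The Effective Round-Trip Time

For a nonnegative vector $p$ indexed by slots, let $Q(p)=\sum_{s,t}p_sp_t\bar F(|s-t|)$. If $p$ is a probability vector, $Q(p)$ is the probability that two slots drawn from $p$ are less than one round trip apart. Define

$$\delta_L=L\min_pQ(p),\qquad \delta=\sup_{L\ge1}\delta_L,$$

where the minimum is over probability vectors on $\{1,\dots,L\}$.

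**Lemma 1.** *We have $\mathbb ED\le\delta\le2\,\mathbb ED-1$. The lower bound is attained if $D$ is constant. The upper bound is attained if $\mathbb P(D=j)$ is nonincreasing in $j\ge1$. If $0<\epsilon\le1/2$ and $L\ge\ell/\epsilon^3$, then $\delta_L\ge(1-6\epsilon)\delta$.*

See Appendix A for the proof. For a constant delay, one minimizer consists of bursts one round trip apart. For a geometric delay, even pacing is asymptotically optimal.

### B. Reduction to a Deterministic Problem

Count each transmission as $h$ units of effort. The first success then occurs when the cumulative effort passes a standard exponential variable $\xi$.

A *profile* is a pair $(\phi,\mathcal S)$. The function $\phi:[0,\infty)\to\mathbb R$ is nondecreasing and right-continuous, and $\phi(x)$ is the time at which the effort reaches $x$. The set $\mathcal S\subset[0,\infty)$ is locally finite and contains $0$. It lists the effort levels at which a sample is taken. Let $x^-$ be the last level at or below $x$, and let $x^+\le\infty$ be the first level above $x$. With $\phi'$ the almost-everywhere derivative, set

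$$J=\mathbb E\frac1{\phi'(\xi)},\qquad N=\mathbb E\,|\mathcal S\cap[0,\xi]|,\qquad A=\mathbb E[\phi(\xi)-\phi(\xi^-)],\qquad V=\operatorname{Var}\phi(\xi).$$

These are the mean sending speed at delivery, the mean number of samples, the mean staleness of the delivered packet, and the variance of the delivery time. Let $\mathcal P$ be the convex hull of all finite vectors $(J,N,A,V)$ obtained in this way, and define

$$\mathcal E=\inf_{\mathcal P}\left\{\frac{\max\{\Lambda_r(1+\delta J/2),\ \Lambda_sN\}-\Lambda}{2}+A+\frac V{2\Lambda}\right\}.\tag{4}$$

All three terms are nonnegative. The error scale is

$$B=\ell+\frac1q+\frac{\ell}{\mathbb ED}\cdot\frac{\ln(\ell/q)}{f_r}.$$

**Theorem 1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $q\le1/2$, all $f_s$ and $f_r$, and all i.i.d. delays of finite variance,*

$$\left|\Delta_d^*-\frac\Lambda2-\mathcal E\right|\le\epsilon\,\mathcal E+C_\epsilon B.$$

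*If $\ell\le\Lambda/C_\epsilon$, the upper bound is met by a policy that ignores NACKs. In each cycle it follows a schedule drawn in advance, until the first ACK of that cycle arrives.*

See Appendix C for the proof. In terms of (4), a delay acts as a surcharge of $\delta/2$ times the sending speed on every transmission.

### C. Evaluation of the Deterministic Problem

Let $-\alpha=-1.01879\ldots$ be the largest zero of $\mathrm{Ai}'$. Let $\gamma(1)=1$, and for $n>1$ let

$$\gamma(n)=\sqrt n-(n-1)\operatorname{artanh}(n^{-1/2}).$$

Define

$$\mathcal E_1=\inf_{m>\Lambda}\left\{\frac{m-\Lambda}2+\frac{\delta\Lambda_r\,\gamma(m/\Lambda_s)^2}{2(m-\Lambda_r)}\right\},\qquad \mathcal E_2=\frac{\alpha^2}2(\delta^2\Lambda)^{1/3}.\tag{5}$$

**Theorem 2.** *Let $\delta\le\Lambda$.*

*(a) For every $K$, we have $\mathcal E_1\le\mathcal E\le\mathcal E_1+C\delta\max\{K,1\}$.*

*(b) For $K\ge1$, we have $\mathcal E_2\le\mathcal E\le\mathcal E_2+\alpha(\delta\Lambda^2)^{1/3}/K$.*

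*(c) For $K\ge1$, the ratio of $\mathcal E$ to $\sqrt{\delta\Lambda/K}+(\delta^2\Lambda)^{1/3}$ lies between two positive absolute constants.*

**Corollary 1.** *Consider a sequence of systems with $q\le1/2$ and $\delta/\Lambda\to0$, and let $K_*=(\Lambda/\delta)^{1/3}$.*

*(a) If $\limsup K<1$, then $\Delta_d^*=\frac1{2f_s}+O(B)$.*

*(b) If $1\le K=o(K_*)$ and $B=o(\sqrt{\delta\Lambda/K})$, then*

$$\Delta_d^*=\frac1{2qf_r}+(1+o(1))\,\gamma\!\left(\frac{f_s}{qf_r}\right)\sqrt{\frac{\delta}{qf_r}}.$$

*(c) If $K/K_*\to\infty$ and $B=o((\delta^2\Lambda)^{1/3})$, then*

$$\Delta_d^*=\frac1{2qf_r}+(1+o(1))\,\frac{\alpha^2}2\left(\frac{\delta^2}{qf_r}\right)^{1/3}.$$

Both proofs are in Appendix B. The conditions on $B$ in (b) and (c) force $q\to0$. When $K$ is of order $K_*$, Theorem 1 still applies, but we evaluate $\mathcal E$ only within a constant factor.

As an example, take $q=f_r=1/n$ and $D=n$, so that $B=O(n\ln n)$.

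- If $f_s=K/n^2$ with $K<1$ fixed, the excess age is $O(n\ln n)$.
- If $f_s=K/n^2$ with $K\ge1$ fixed, it is asymptotic to $\gamma(K)n^{3/2}$.
- If $f_s=1/n$, it is asymptotic to $\frac12\alpha^2n^{4/3}\approx0.519\,n^{4/3}$.

A geometric round trip with the same mean multiplies the last two values by $2^{1/2}$ and $2^{2/3}$, respectively.

## IV. Analysis for Fixed Feedback Delay

In this section, $d(t)=d\ge1$ for all $t$, so $\delta=D=d+1$.

### A. Links of Fixed Quality

For $n\in\mathbb N$, define two points of the plane by

$$P_n=\left(\frac1{1-r^n},\ \frac rq-\frac{nr^n}{1-r^n}\right),\qquad P'_n=\left(\frac{qn}{1-r^n},\ \frac{r^n}{1-r^n}\right).$$

The point $P_n$ describes stop-and-wait with a new sample after every $n$ failures. The point $P'_n$ describes one sample sent in bursts of $n$ copies. Let

$$\sigma_q(K)=\begin{cases}\inf\{y:(x,y)\in\operatorname{conv}\{P_n\},\ x\le K\},&K>1,\\ \inf\{y:(x,y)\in\operatorname{conv}\{P'_n\},\ x\le1/K\},&K\le1.\end{cases}$$

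**Theorem 3.** *Fix $0<q<1$ and $K>0$. If $d\to\infty$ and $d/\Lambda\to0$, then*

$$\Delta_d^*=\frac\Lambda2+(\sigma_q(K)+o(1))\,d.$$

See Appendix D for the proof. The slope is zero for $K\ge1/q$ and is largest at $K=1$, where it equals $(1-q)/q$. This value diverges as $q\to0$, which is the regime of Corollary 1.

### B. A Lower Bound for Mixtures of $(W,R)_d$ Policies

Let $\hat v(t)$ be the conditional mean of $v(t)$ given the pair's information. The $(W,R)_d$ policy of [1] transmits exactly when $\hat v(t)\ge W$. It uses a new sample unless it stores a packet of age less than $R$. A mixture draws $(W,R)\in\mathbb N^2$ once, at the start.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Suppose that $q\le1/2$, $K\ge1$, $d\le c\Lambda$, and $1/q+1/f_r\le c\sqrt{d\Lambda}$. Then every feasible mixture of $(W,R)_d$ policies has average age at least $\Lambda/2+c\sqrt{d\Lambda}$.*

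See Appendix E for the proof. The bound does not improve with the sampling budget. In the example above with $f_s=1/n$, the optimized mixture of [1] has an excess of order at least $n^{3/2}$, while the optimal excess has order $n^{4/3}$.

## V. Conclusion

We determined the second-order cost of a short feedback delay under sampling and transmission budgets in two regimes. On a link of fixed quality with a fixed delay $1\ll d\ll\Lambda$, the cost is $(\sigma_q(K)+o(1))d$. On very lossy links with i.i.d. delays, under the conditions of Corollary 1, it follows a square-root or a two-thirds law in the effective round-trip time. For a fixed delay, mixtures of MMSE-threshold policies cannot attain the two-thirds law. Delays comparable to $\Lambda$ remain open.

## Appendix A: Proof of Lemma 1

Cut $\{1,\dots,L_1\}$ into $\lceil L_1/L\rceil$ intervals of length at most $L$, and drop the terms of $Q$ that join different intervals. By Cauchy–Schwarz, $\delta_{L_1}\ge L_1\delta_L/(L\lceil L_1/L\rceil)$. Hence $\delta_L\to\delta$ as $L\to\infty$.

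The same argument gives $\sum_{s,t}p_sp_t\mathbf 1\{|s-t|<j\}\ge1/\lceil L/j\rceil$, with equality when $p$ is uniform on $1,1+j,1+2j,\dots$. Averaging over $j=D$ and letting $L\to\infty$ gives $\delta\ge\mathbb ED$, with equality for constant $D$. The uniform vector gives $\delta\le\sum_{n\in\mathbb Z}\bar F(|n|)=2\,\mathbb ED-1$.

Suppose that $w_j=\mathbb P(D=j)-\mathbb P(D=j+1)\ge0$ for all $j\ge1$. Then $\bar F(n)=\sum_jw_j(j-n)^+$. The quantity $\sum_{s,t}p_sp_t(j-|s-t|)^+$ is the sum of the squared masses of all windows of length $j$, so it is at least $j^2/(L+j)$. Therefore $\delta\ge\sum_jw_jj^2=\sum_{n\in\mathbb Z}\bar F(|n|)$.

Finally, let $L\ge\ell/\epsilon^3$ and $L'=L+\lceil\epsilon L\rceil\le(1+2\epsilon)L$. Consider intervals of length $L$ placed with period $L'$. Slots that lie $k$ intervals apart are at distance more than $k\epsilon L$. By Markov's inequality, the numbers $c_k=\bar F(k\epsilon L)$ satisfy

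$$\sum_{k\ge1}c_k\le\frac{2\,\mathbb E[D^2]}{(\epsilon L)^2}\le\frac{2\epsilon\delta}L\le1.\tag{6}$$

Put a copy of a minimizer for $\delta_L$, with weight $1/n$, on each of $n$ consecutive such intervals. This gives $\delta_{nL'}\le(1+2\epsilon)(\delta_L+4\epsilon\delta)$. Letting $n\to\infty$ proves the last claim. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

*Part (a).* For $0\le p\le1$, let

$$\omega(p)=\int_{1-p}^1\sqrt{1-(1-p)/z}\,dz.$$

Differentiation gives $\omega'(p)=\operatorname{artanh}\sqrt p$. Thus $\omega$ is convex, $\omega(p)=\sqrt p-(1-p)\operatorname{artanh}\sqrt p$, and $\gamma(n)=n\,\omega(1/n)$. It follows that $\gamma$ is continuous, convex and decreasing. Moreover, $\frac23\le\sqrt n\,\gamma(n)\le1$ and $\sqrt n\,\gamma(n)\to\frac23$.

For any profile,

$$A\ge\int_0^\infty\phi'(x)\big(e^{-x}-e^{-x^+}\big)\,dx,\tag{7}$$

with equality if $\phi$ is locally absolutely continuous. Let $0=x_0<x_1<\cdots$ be the levels, and put $p_j=1-e^{-(x_j^+-x_j)}$. Then $\sum_je^{-x_j}=N$ and $\sum_je^{-x_j}p_j=1$. For $\lambda>0$, the AM–GM inequality and Jensen's inequality give

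$$\frac A\lambda+\lambda J\ge2\int_0^\infty e^{-x}\sqrt{1-e^{-(x^+-x)}}\,dx=2\sum_je^{-x_j}\omega(p_j)\ge2\gamma(N).$$

By convexity of $\gamma$, the inequality $A/\lambda+\lambda J\ge2\gamma(N)$ holds on all of $\mathcal P$. Hence $AJ\ge\gamma(N)^2$ on $\mathcal P$. If $m$ exceeds the maximum in (4), then $N\le m/\Lambda_s$ and $J\le2(m-\Lambda_r)/(\delta\Lambda_r)$. Letting $m$ decrease to that maximum proves $\mathcal E\ge\mathcal E_1$.

Conversely, given $m>\Lambda$, put $N=m/\Lambda_s$. Use equally spaced levels with $p_j=1/N$, and take

$$\phi(x)=\lambda\int_0^x\big(1-e^{-(y^+-y)}\big)^{-1/2}dy.$$

Then $A=\lambda\gamma(N)$ and $J=\gamma(N)/\lambda$. Choose $\lambda$ so that $\Lambda_r(1+\delta J/2)=m$. The objective in (4) now equals the expression in braces in (5), plus $V/(2\Lambda)$.

The level spacing is at least $1/N$, and $(1-e^{-y})^{-1/2}\le1+y^{-1/2}$. Hence $\phi(x)\le\lambda(x+2x\sqrt N+2\sqrt x)$, and $V\le C\lambda^2N\le CA^2N^2$.

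Put $K_+=\max\{K,1\}$. At $m=\Lambda+\gamma(K_+)\sqrt{\delta\Lambda}$, the expression in braces in (5) is at most $\gamma(K_+)\sqrt{\delta\Lambda}$. We may therefore restrict the infimum to those $m$ for which this bound holds. For such $m$, we have $m\le\Lambda+2\sqrt{\delta\Lambda}$, $N\le3K_+$ and $A^2\le\delta\Lambda/K_+$. Thus $V/\Lambda\le C\delta K_+$, which proves (a). For $K\ge1$, the same restriction and the AM–GM inequality also give

$$\gamma\big(K(1+2\sqrt{\delta/\Lambda})\big)\sqrt{\delta\Lambda}\le\mathcal E_1\le\gamma(K)\sqrt{\delta\Lambda}.\tag{8}$$

*Part (b).* For $t\ge-\alpha$, let $\psi(t)=\mathrm{Ai}(t)/\mathrm{Ai}(-\alpha)$. This function decreases from $1$ to $0$, and it satisfies $\psi''=t\psi$ and $\psi'(-\alpha)=0$. Define $\phi_*$ by $\psi(\phi_*(x))^2=e^{-x}$, and let $\Theta=\phi_*(\xi)$. Then $\mathbb P(\Theta>t)=\psi(t)^2$. With $t=\phi_*(x)$,

$$\mathbb E[\Theta\,\mathbf 1\{\xi>x\}]=-\int_t^\infty2s\,\psi(s)\psi'(s)\,ds=\psi'(t)^2=\frac{e^{-x}}{4\phi_*'(x)^2}.$$

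In particular, $\mathbb E\Theta=0$. Integrating this identity against $d\phi(x)$ gives, for every profile of finite variance,

$$\operatorname{Cov}(\phi(\xi),\Theta)\ge\mathbb E\frac{\phi'(\xi)}{4\phi_*'(\xi)^2}.$$

Equality holds for $\phi_*$, so its values $J_*$ and $V_*$ satisfy $V_*=J_*/4$. Consequently, by the AM–GM inequality,

$$\frac V2+\frac J4\ge\operatorname{Cov}(\phi(\xi),\Theta)-\frac{V_*}2+\frac J4\ge\frac{J_*}2-\frac{V_*}2=\frac32V_*,\tag{9}$$

with equality for $\phi_*$. We have $V_*=\int_{-\alpha}^\infty\psi'^2\,dt=-\int_{-\alpha}^\infty t\psi^2\,dt$, and also $V_*=\mathbb E\Theta^2=\alpha^2+2\int_{-\alpha}^\infty t\psi^2\,dt$. Hence $V_*=\alpha^2/3$.

For $K\ge1$, the objective in (4) is at least $\Lambda\delta J/4+V/(2\Lambda)$. Applying (9) to $\phi/\lambda$ with $\lambda=(\delta\Lambda^2)^{1/3}$ gives $\mathcal E\ge\mathcal E_2$. For the upper bound, use $\lambda\phi_*$ and equally spaced levels with $p_j=1/K$. Then $N=K$, and (7) gives $A\le\lambda\,\mathbb E[\Theta+\alpha]/K=\lambda\alpha/K$.

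*Part (c).* The lower bound follows from (a), (b) and (8). The upper bound follows from (a) and (8) if $K\le(\Lambda/\delta)^{1/3}$, and from (b) otherwise. ∎

### B. Proof of Corollary 1

For $K<1$, letting $m\downarrow\Lambda$ in (5) gives $\mathcal E_1\le\delta K/(2(1-K))$. So $\mathcal E=O(\delta)=O(B)$ in case (a). In case (b), (8) gives $\mathcal E_1\sim\gamma(K)\sqrt{\delta\Lambda}$, and the relative error in Theorem 2(a) is $O((K/K_*)^{3/2})$. In case (c), the relative error in Theorem 2(b) is $O(K_*/K)$. Now apply Theorem 1, and in cases (b) and (c) let $\epsilon\to0$ last. ∎

## Appendix C: Proof of Theorem 1

### A. Preliminaries

It suffices to prove the theorem with $C\epsilon\,\mathcal E$ in place of $\epsilon\,\mathcal E$, for $\epsilon$ below a small absolute constant. The profile with $\mathcal S=\{0\}$ and $\phi(x)=x\sqrt{\delta\Lambda}/2$ gives $\mathcal E\le\sqrt{\delta\Lambda}+\delta/8$. Also, $\delta\le2\ell$. If $\ell>\epsilon^7\Lambda$, these bounds and (2) show that $\Lambda$, $\Delta_d^*$ and $\mathcal E$ are all at most $C_\epsilon B$, and we are done.

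We therefore assume that $\ell\le\epsilon^7\Lambda$, and we put $L=\lceil\ell/\epsilon^3\rceil$ and $M=\epsilon\Lambda$. Then

$$\delta\le\epsilon^6\Lambda,\qquad L\le2\epsilon^4\Lambda,\qquad \mathcal E\le2\epsilon^3\Lambda.\tag{10}$$

**Lemma 2.** *Let $(\phi_0,\mathcal S)$ be a profile with variance $V_0<\infty$, and let $\kappa>0$. There is a profile $(\phi,\mathcal S)$ such that $\phi(x)-\kappa x$ is nondecreasing, $\mathbb E\phi(\xi)-\phi(0)\le2M+\kappa$, and*

$$J\le\mathbb E\frac1{\phi_0'(\xi)+\kappa}+\frac{4V_0}{\epsilon^5\Lambda^3},\qquad V\le(1+C\epsilon)V_0+\frac{C\kappa^2}\epsilon,$$

$$A\le\mathbb E\min\{\phi_0(\xi)-\phi_0(\xi^-),M\}+\kappa+\frac{4\epsilon V_0}\Lambda.$$

**Proof:** Shift $\phi_0$ so that $\mathbb E\phi_0(\xi)=0$. Let $O=\{x:|\phi_0(x)|>M/2\}$ and $p=\mathbb P(\xi\in O)\le4V_0/M^2$. Let $\zeta(x)$ be the length of $O\cap[0,x]$. Then $\mathbb E\zeta(\xi)=p$ and $\mathbb E\zeta(\xi)^2\le2p$. Take

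$$\phi(x)=\max\{-M/2,\min\{\phi_0(x),M/2\}\}+\kappa x+\epsilon^3\Lambda\zeta(x).$$

Almost everywhere, $\phi'\ge\phi_0'+\kappa$ off $O$ and $\phi'\ge\epsilon^3\Lambda$ on $O$. This bounds $J$. Each increment of the first term is at most $M$ and at most the increment of $\phi_0$. This bounds $A$ and $\mathbb E\phi(\xi)-\phi(0)$. Minkowski's inequality gives $\sqrt V\le(1+\sqrt8\,\epsilon^2)\sqrt{V_0}+\kappa$. ∎

By (10), the extra term in $J$ raises the objective in (4) by at most $\epsilon V_0/\Lambda$.

**Lemma 3.** *For $0\le\eta\le1$, let $\mathcal E^\eta$ be the value of (4) with $N$ replaced by $N+\eta(N-1)$. Then $\mathcal E^\eta\le(1+C\eta)\mathcal E$.*

**Proof:** If $K\le1$, the replacement multiplies $\Lambda_sN-\Lambda$ by $1+\eta$, and the claim follows. If $K>1$, define

$$\Psi(k)=\inf_{\mathcal P}\left\{\tfrac12\max\{\Lambda\delta J/2,\ \Lambda_s(N-k)\}+A+\frac V{2\Lambda}\right\}.$$

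This function is convex, $\Psi(K)=\mathcal E$, and $\mathcal E^\eta\le(1+\eta)\Psi\big(\frac{K+\eta}{1+\eta}\big)$. The last argument is a convex combination of $K$ and $K'=(K+1)/2$, with weight $2\eta/(1+\eta)$ on $K'$. Moreover, $\Psi(K')$ is at most the value of (4) with $\Lambda_s$ replaced by $\Lambda/K'$. That value is at most $C\mathcal E$ by Theorem 2(c). ∎

### B. Achievability

*Step 1: The policy.* Take a finite mixture of profiles whose objective is within $1$ of $\mathcal E^{5\epsilon}$. Apply Lemma 2 with $\kappa=L/\epsilon$ to each component, and shift each result to mean zero. Let $(J,N,A,V)$ be the vector of the new mixture, and put

$$m=\max\{\Lambda_r(1+\delta J/2),\ \Lambda_s(N+5\epsilon(N-1))\}.$$

Lemmas 2 and 3, together with (10), give

$$\frac{m-\Lambda}2+A+\frac V{2\Lambda}\le(1+C\epsilon)\mathcal E+C_\epsilon B.\tag{11}$$

For a component $(\phi,\mathcal S)$ and $n\in\mathbb Z$, let

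$$H_n=\{x:nL\le(1+10\epsilon)\phi(x)<(n+1)L\}.$$

This is an interval of length $u_n\le L/\kappa=\epsilon$. If it is nonempty, let $x_n$ be its left endpoint. Let $p^*$ attain $\delta_L$, and let $L'$ be as in Appendix A. Split $H_n$ into consecutive pieces of lengths $u_np_1^*,\dots,u_np_L^*$, and set $\hat\phi=nL'+t$ on the $t$th piece. Then $\hat\phi$ is nondecreasing and integer-valued, and

$$|\hat\phi-\lambda\phi|\le2L,\qquad \lambda=(1+10\epsilon)L'/L\le1+C\epsilon.\tag{12}$$

At the start of a cycle, the pair draws a component. It also draws $y_1$ from the standard exponential law conditioned on $[0,h)$. Put $y_j=y_1+(j-1)h$ and $m_0=\lceil m+1/f_r+2L\rceil$. The $j$th transmission is scheduled in slot

$$t_j=m_0+\hat\phi(y_j)+j$$

of the cycle. These slots are strictly increasing. They are positive because $\hat\phi(0)\ge-\lambda(2M+\kappa)-2L\ge-\Lambda$.

Transmission $j$ uses a new sample if $j=1$ or if $(y_{j-1},y_j]$ meets $\mathcal S$. The cycle ends when the first ACK for one of its transmissions arrives. All other feedback is ignored, so the cycles are i.i.d. If $G$ is the index of the first success, then $y_G$ is exactly standard exponential, and we write $\xi=y_G$.

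*Step 2: Resource use.* Fix a component, and let

$$\chi(y)=\int_0^y\bar F(\hat\phi(y)-\hat\phi(x))\,dx.$$

By (6), $\chi\le2\epsilon$. Separating the pairs $x<y$ that lie in one interval $H_n$ from the others gives

$$\mathbb E\chi(\xi)\le\sum_ne^{-x_n}\Big(\frac{\delta_Lu_n^2}{2L}+\sum_{k\ge1}c_ku_nu_{n-k}\Big)\le\frac{(1+4\epsilon)\delta}{2L}\sum_ne^{-x_n}u_n^2.$$

The second step uses (6) and $2e^{-x_n}u_nu_{n-k}\le e^{-x_n}u_n^2+e^{-x_{n-k}}u_{n-k}^2$. By Cauchy–Schwarz, $\int_{H_n}1/\phi'\ge(1+10\epsilon)u_n^2/L$. Also, $e^{-x}\ge e^{-x_n-\epsilon}$ on $H_n$. For small $\epsilon$ we conclude that

$$(1+2\epsilon)\,\mathbb E\chi(\xi)\le\frac\delta2\,\mathbb E\frac1{\phi'(\xi)}.\tag{13}$$

Given $y_1$, transmission $j$ takes place with probability

$$\prod_{i<j}\big(r+q\bar F(t_j-t_i)\big)\le r^{j-1}\exp\Big(\frac qr\sum_{i<j}\bar F(\hat\phi(y_j)-\hat\phi(y_i))\Big)\le r^{j-1}e^{\chi(y_j)/r}.\tag{14}$$

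The last step holds because $q\le h$ and because $h$ times the sum is a lower Riemann sum for $\chi(y_j)$.

Since $\chi\le2\epsilon$ and $1/r\le1+2q$, we have $e^{\chi/r}\le1+(1+2\epsilon)\chi+q$ and $e^{\chi/r}\le1+5\epsilon$. Sum (14) over all $j$, and separately over the indices $j\ge2$ that use a new sample. Using (13) and averaging over the components, we obtain

$$q\,\mathbb En_r\le\mathbb Ee^{\chi(\xi)/r}\le1+\frac{\delta J}2+q,\qquad \mathbb En_s\le1+(1+5\epsilon)(N-1).$$

The cycle length satisfies $t_G\le Y\le t_G+d_G$, where $d_G$ is the delay of transmission $G$. By (12), $\mathbb EY\ge m_0-2L\ge m+q\Lambda_r$. The policy is therefore feasible by (3).

*Step 3: Age.* By (12), the $L^2$ norm of $Y-m_0-\lambda\phi(\xi)$ is at most $C_\epsilon(\ell+1/q)$. The packet in transmission $G$ was sampled for a transmission $j$ with $y_j\ge\xi^-$. We may therefore take

$$a=\lambda(\phi(\xi)-\phi(\xi^-))+4L+G+d_G.$$

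Since $\ell+1/q\le2\Lambda$, (3) and (11) give $\Delta_d(\pi)\le\Lambda/2+(1+C\epsilon)\mathcal E+C_\epsilon B$.

### C. Converse

*Step 1: Cycles of an arbitrary policy.* This step holds for all $0<q<1$, $L\ge1$ and $0<\epsilon<1/2$, with $M=\epsilon\Lambda$. It is used again in Appendix D.

Fix a feasible $\pi$ with finite average age. There are arbitrarily large $T$ with $\mathbb Ev(T+1)\le\Delta_d(\pi)+1$. Take such a $T$, and modify $\pi$ so that it samples and transmits in every slot after $T$.

Put $b_0=0$, and let cycle $i$ begin in slot $b_{i-1}+1$. A transmission is *live* if its packet is fresher than the monitor's packet at the beginning of its cycle. For cycle $i$, define the following quantities.

- $\tau_i$ is the slot of the first live success.
- $s_i$ is the first slot of the cycle in which the packet delivered at $\tau_i$ was sent.
- $b_i$ is the last slot of the cycle. It equals $L\lceil\tau_i/L\rceil$ in this appendix and $\tau_i+L$ in Appendix D.
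- $n_i$ is the number of live transmissions in the cycle.
- $N_i$ is the number of distinct packets in the live transmissions up to and including slot $\tau_i$.

Let $I$ be the index of the cycle that contains slot $T$. For a cycle quantity $X_i$, write $\langle X\rangle=\mathbb E[\sum_{i\le I}X_i]/\mathbb EI$.

Whether a transmission is live is determined before its outcome. Without changing the law of the system, we may thus let the non-live transmissions draw their outcomes and delays from an independent copy of $(Z,d)$. Let $U$ consist of this copy and the policy's private randomness. Let $\mathcal F_i$ be generated by $U$, all the delays, and the values $Z(t)$ for $t\le b_{i-1}$.

The *schedule* of cycle $i$ lists the slots $t_1<t_2<\cdots$ and the packets of the live transmissions that occur if all of them fail. It is $\mathcal F_i$-measurable. We have $\tau_i=t_G$, where $G$ is geometric and independent of $\mathcal F_i$. Because of the modification after $T$, each schedule is infinite, and only finitely many schedules are possible for $i\le I$.

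**Lemma 4.** *Put $\bar A=\langle\min\{b-s,M\}\rangle$, $\bar V=\langle\operatorname{Var}(\tau\mid\mathcal F)\rangle$ and $m=1+T/\mathbb EI$. If $T$ is large enough, then $m\ge\Lambda$, $q\Lambda_r\langle n\rangle\le m$, $\Lambda_s\langle N\rangle\le m$, and*

$$\Delta_d(\pi)-\frac\Lambda2+L+1\ge\Big(\frac12-\epsilon\Big)(m-\Lambda)+(1-\epsilon)\bar A+\frac{\bar V}{2m}.\tag{15}$$

**Proof:** The expected totals of age, samples and transmissions in slots $T+1,\dots,b_I$ are bounded independently of $T$.

Let $E_i$ be the event that cycle $i$ also delivers a packet fresher than the one delivered at $\tau_i$. Put $a_i=\min\{b_i-s_i,M\}\mathbf 1_{E_i^c}$ and $a_0=0$. Then $v(t)\ge a_{i-1}+t-b_{i-1}$ for $b_{i-1}<t\le\tau_i$. With $g=T/\mathbb EI\ge1$, summing and completing the square gives

$$\sum_{t=b_{i-1}+1}^{b_i}(v(t)-g)\ge\frac12(\tau_i-b_{i-1}+a_{i-1}-g)^2+\Big(g-\frac M2\Big)a_{i-1}-\frac{g^2}2-gL.$$

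The variables $a_{i-1}$, $b_{i-1}$ and $\mathbf 1\{i\le I\}$ are $\mathcal F_i$-measurable. Sum over $i\le I$, take expectations, and divide by $T$. As $T\to\infty$,

$$\Delta_d(\pi)+o(1)\ge\frac g2+\frac{\bar V}{2g}+\Big(1-\frac M{2g}\Big)\frac{\mathbb E\sum_{i\le I}a_{i-1}}{\mathbb EI}-L.\tag{16}$$

In particular, $g$ stays bounded, so $\mathbb EI\to\infty$. The last fraction is therefore $\langle a\rangle-o(1)$.

Let $w=\langle\mathbf 1_E\rangle$. The mean number of live successes per cycle is $q\langle n\rangle$, so $q\langle n\rangle\ge1+w$. The packets counted by $N_i$ and by $E_i$ are distinct, both within a cycle and across cycles. For large $T$, feasibility thus gives $\langle n\rangle\le f_rm$ and $\langle N\rangle+w\le f_sm$.

It follows that $m\ge\Lambda(1+w)$. Hence $\langle a\rangle\ge\bar A-Mw\ge\bar A-\epsilon(m-\Lambda)$. Also, $g\ge m/2\ge\Lambda/2$, so $M/(2g)\le\epsilon$. Substituting these bounds into (16) proves (15). ∎

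*Step 2: No policy avoids the surcharge.* Call the intervals $(kL,(k+1)L]$ *blocks*. For a block that contains $j$ slots of the current schedule, let $X=1-r^j$. Let $X_i$ be this value for the block that contains $\tau_i$.

**Lemma 5.** *There is $\beta$ with $\beta\Lambda_r\le C_\epsilon B$ such that*

$$q\langle n\rangle\ge1-\beta+(1-7\epsilon)\frac\delta{2L}\langle X\rangle.$$

**Proof:** Fix a block. Condition on $U$ and on $Z(t)$ and $d(t)$ for all slots before the block. Put $p_s=qr^{j-1}$ if $s$ is the $j$th scheduled slot of the block, and $p_s=0$ otherwise. Then $\sum_sp_s=X$ and $\sum_sp_s^2\le qX$.

The weight $p_s$ depends only on the delays of slots before $s$. The first scheduled slot of the block, if there is one, is fixed by the conditioning. So either $X=0$ surely, or $X\ge q$ surely. The estimate (19) below is trivial in the first case, and we assume the second.

For the moment, condition also on all the delays. Let $s<t$ be the $i$th and $j$th scheduled slots of the block, and suppose that $D(s)>t-s$. If slot $s$ succeeds and the other scheduled slots before $t$ fail, then up to the beginning of slot $t$ the pair sees exactly what it would see if all had failed. It therefore transmits at $t$.

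Hence the first two live successes are at $s$ and $t$ with probability at least $q^2r^{j-2}\ge p_sp_t$. These events are disjoint for distinct pairs $(s,t)$. The expected number of live successes in the block is thus at least

$$X+\sum_{s<t}p_sp_t\mathbf 1\{D(s)>t-s\}=X+\frac12\Big(Q(p)-\sum_sp_s^2\Big)-\sum_tp_tR_t,\tag{17}$$

where

$$R_t=\sum_{s<t}p_s\big(\bar F(t-s)-\mathbf 1\{D(s)>t-s\}\big).$$

The last sum in (17) is what the policy can gain by reacting to the arrival times of NACKs. We bound it by averaging over the delays in the block.

For each $t$, the terms of $R_t$ are martingale differences in $s$. By Hoeffding's lemma, $\mathbb E\exp(\theta R_t-\theta^2\sum_{s<t}p_s^2/8)\le1$ for every $\theta>0$. Therefore $S=\theta\max_tR_t-\theta^2qX/8$ satisfies $\mathbb Ee^S\le L$. The inequality $S\le\ln(L/q)-1+qe^S/L$, together with $q\le X\le1$, gives $\mathbb E[XS]\le\ln(L/q)\,\mathbb EX$. It follows that

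$$\mathbb E\sum_tp_tR_t\le\frac{\ln(L/q)}\theta\,\mathbb EX+\frac{\theta q}8\,\mathbb EX^2.\tag{18}$$

Take $\theta=4\epsilon\delta/(qL)$. Lemma 1 gives $Q(p)\ge(1-6\epsilon)\delta X^2/L$. By (17) and (18), the expected number of live successes in the block is at least

$$(1-\beta)\,\mathbb EX+(1-7\epsilon)\frac\delta{2L}\,\mathbb EX^2,\qquad \beta=\frac q2+\frac{qL\ln(L/q)}{4\epsilon\delta}.\tag{19}$$

Since $\delta\ge\mathbb ED$, we have $\beta\Lambda_r\le C_\epsilon B$.

Sum (19) over the blocks up to $b_I$. Whether a block is among these is decided before it starts. Given the past, $U$ and all the delays, a block ends a cycle with probability $X$. So the expected sums of $X$ and $X^2$ over these blocks are $\mathbb EI$ and $\mathbb E\sum_{i\le I}X_i$. Dividing by $\mathbb EI$ proves the lemma. ∎

*Step 3: From schedules to profiles.* Fix a schedule, and write $G=\lfloor\xi/h\rfloor+1$. Let $\mathcal S$ consist of the levels $(j-1)h$ such that the $j$th scheduled transmission is the first in the schedule to carry its packet. If the block $(kL,(k+1)L]$ contains exactly $t_{j+1},\dots,t_{j+u}$, let $\phi_0$ rise linearly from $kL$ to $(k+1)L$ on $[jh,(j+u)h)$.

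For this profile,

$$|\mathcal S\cap[0,\xi]|=N_i,\qquad |\phi_0(\xi)-\tau_i|\le L,\qquad \phi_0(\xi)-\phi_0(\xi^-)\le b_i-s_i+L.$$

If the block of $\tau_i$ contains $u$ scheduled slots, then also

$$\frac1{\phi_0'(\xi)+L}=\frac1L\cdot\frac{uh}{1+uh}\le\frac{1-e^{-uh}}L=\frac{X_i}L.$$

Apply Lemma 2 with $\kappa=L$, and divide the resulting function by $1-7\epsilon$. Average over the finitely many schedules, with the weights that define $\langle\cdot\rangle$. This gives a point of $\mathcal P$. By Lemmas 2, 4 and 5 and by (10), it satisfies

$$\Lambda_r(1+\delta J/2)\le m+C\epsilon\frac{\bar V}\Lambda+C_\epsilon B,\qquad \Lambda_sN\le m,$$

$$A+\frac V{2\Lambda}\le(1+C\epsilon)\Big(\bar A+\frac{\bar V}{2\Lambda}\Big)+C_\epsilon B.$$

Therefore

$$\mathcal E\le\frac{m-\Lambda}2+(1+C\epsilon)\Big(\bar A+\frac{\bar V}{2\Lambda}\Big)+C_\epsilon B.$$

If $m\le(1+\epsilon)\Lambda$, comparison with (15) gives $\Delta_d(\pi)-\Lambda/2\ge(1-C\epsilon)\mathcal E-C_\epsilon B$. Otherwise, the right side of (15) is at least $\epsilon\Lambda/4$, which exceeds $\mathcal E$ by (10), and the same conclusion holds. This proves Theorem 1. ∎

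## Appendix D: Proof of Theorem 3

### A. Achievability

Fix a finite mixture of values of $n$ whose point $(x,y)$ is admissible in the definition of $\sigma_q(K)$. In each cycle, the pair draws $n$ and idles for $m_0$ slots.

If $K>1$, it then transmits once every $D$ slots and takes a new sample after every $n$ failures. This gives $q\,\mathbb En_r=1$, $\mathbb En_s=x$ and $\mathbb Ea=yD$.

If $K\le1$, it takes one sample and sends bursts of $n$ copies, waiting for all the feedback after each burst. This gives $\mathbb En_s=1$, $q\,\mathbb En_r\le x$ and $\mathbb Ea\le yd+O(1)$.

Here a cycle is counted as ending at its first success. Choose $m_0=\Lambda-O(d)$ so that $\Lambda\le\mathbb EY<\Lambda+1$. Since $m_0/d\to\infty$, the pair learns the slot of that success in time for the next cycle. Also, $\operatorname{Var}Y=O(d^2)$. By (3), the policy is feasible and has age at most $\Lambda/2+yd+o(d)$.

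### B. Converse

Take a feasible $\pi$ with $\Delta_d(\pi)\le\Delta_d^*+1$. Apply Lemma 4 with $L=d$ and $b_i=\tau_i+d$. By (15) and the achievability bound, $m=\Lambda+O(d)=(1+o(1))\Lambda$.

Fix $H\in\mathbb N$, and let $y_H=\langle\min\{\lfloor(\tau-s)/D\rfloor,H\}\rangle$. Eventually $M\ge(H+1)D$, and then $\bar A\ge d+Dy_H$. Hence

$$\Delta_d(\pi)-\Lambda/2\ge(1-\epsilon)Dy_H-\epsilon d-1.\tag{20}$$

*Case $K>1$.* Here $q\langle n\rangle\le1+o(1)$ and $\langle N\rangle\le K+o(1)$. Call an index $j$ *tight* if $t_{j+1}-t_j\le d$. We always have $n_i\ge G$, and $n_i\ge G+1$ if $G$ is tight. So $G$ is tight with average probability $o(1)$.

The probability that some $j<G$ is tight is at most $\sum_{j\text{ tight}}r^j\le\mathbb P(G\text{ tight})/q$. Its average is therefore $o(1)$ as well.

Let $z\le G$ be the number of live transmissions of the delivered packet before $\tau$. If no $j<G$ is tight, then $\tau-s\ge Dz$. Thus

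$$y_H\ge\langle z\rangle-\mathbb E(G-H)^+-o(1).$$

A packet that is scheduled $n$ times and is reached with probability $p$ contributes $p(1-r^n)P_n$ to $(\mathbb EN_i,\mathbb Ez)$. The weights $p(1-r^n)$ sum to one. Hence $(\langle N\rangle,\langle z\rangle)\in\operatorname{conv}\{P_n\}$.

*Case $K\le1$.* Here $q\langle n\rangle\le1/K+o(1)$ and $\langle N\rangle\le1+o(1)$. The second bound shows that $s=t_1$, except with average probability $o(1)$.

Let $k_j$ be the number of scheduled slots in $[t_1+jD,\,t_1+(j+1)D)$, and let $p_j=r^{k_0+\dots+k_{j-1}}$. With probability $p_j$ we have $\tau\ge t_1+jD$, and then all $k_j$ of these transmissions occur within the cycle. Thus

$$\langle n\rangle\ge\Big\langle\sum_{j<H}p_jk_j\Big\rangle,\qquad y_H\ge\Big\langle\sum_{j<H}p_{j+1}\Big\rangle-o(1).$$

By (20) and the achievability bound, $\limsup y_H$ is bounded independently of $H$. So $\langle p_H\rangle\le O(1/H)+o(1)$.

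If $k_j\ge1$, then $(qp_jk_j,\,p_{j+1})=(p_j-p_{j+1})P'_{k_j}$. These weights sum to $1-p_H$, and we give the remaining weight to $P'_1$. This produces a point of $\operatorname{conv}\{P'_n\}$ with $x\le1/K+O(1/H)+o(1)$ and $y\le y_H+O(1/H)+o(1)$.

*Passing to the limit.* Each infimum in the definition of $\sigma_q$ is a finite convex function of the bound on $x$, and hence is continuous on $(1,\infty)$. The second is also continuous at $1$, because the first coordinate of $P'_n$ is at least $2/(1+r)>1$ for $n\ge2$. In both cases, $\liminf y_H$ is therefore at least $\sigma_q(K)$ minus a term that vanishes as $H\to\infty$. Letting $H\to\infty$ and then $\epsilon\to0$ in (20) completes the proof. ∎

## Appendix E: Proof of Theorem 4

Put $\eta=\frac1{10}\sqrt{d/\Lambda}$. Since $q=1/(f_r\Lambda)$, for small $c$ the assumptions give

$$d\le\Lambda/16,\qquad \eta\le1/40,\qquad q\le\eta/8,\qquad qd\ge\eta/8.$$

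For a $(W,R)_d$ policy $\pi$, let $\rho=q\nu_r(\pi)$ and $\Xi=\Delta_d(\pi)-\Lambda+\Lambda^2\rho/2$. The averages that define $\Delta_d(\pi)$ and $\nu_r(\pi)$ converge [1, Theorem 3 and its proof]. Under a feasible mixture, the mean of $\rho$ is at most $1/\Lambda$. By Fatou's lemma, it suffices to prove that $\Xi\ge\eta\Lambda/C$ for each $\pi$.

If $W>4\Lambda$, this follows from $\Delta_d(\pi)\ge(W+1)/2$ [1, Lemma 8]. If $\rho\le1/(2\Lambda)$, then (2) gives $\Delta_d(\pi)\ge1/(2\rho)$, so $\Xi\ge(1-\Lambda\rho)^2/(2\rho)\ge\Lambda/4$. We now assume that $W\le4\Lambda$ and $\rho>1/(2\Lambda)$.

*Step 1: Costly successes.* Let $\tau_1<\tau_2<\cdots$ be the slots of all successful transmissions. Let $e_i$ be the generation slot of the packet sent at $\tau_i$, with $e_0=0$. Put $Y_i=e_i-e_{i-1}$ and $a_i=\tau_i-e_i$.

The age $v(t)$ counts the integers $s$ with $\Gamma(t)\le s<t$. Each pair $(s,t)$ with $e_{i-1}\le s<e_i$ and $s<t\le\tau_i$ is counted, so

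$$\sum_{t\le T}v(t)\ge\sum_{\tau_i\le T}\Big(\frac{Y_i^2}2+Y_ia_i\Big),\qquad \sum_{\tau_i\le T}Y_i=T+1-v(T+1).$$

Let $\kappa_i=(Y_i-\Lambda)^2/2+Y_ia_i\ge0$. Along horizons with $\mathbb Ev(T+1)$ bounded, we obtain

$$\Xi\ge\limsup\frac1T\,\mathbb E\sum_{\tau_i\le T}\kappa_i.\tag{21}$$

Call success $i$ *costly* if $\kappa_i\ge\Lambda^2/32$. Minimizing over $Y_i$ shows that it is costly whenever $a_i\ge\Lambda/16$. If $\tau_{i+1}-\tau_i\le\Lambda/2$, then either $a_i\ge\Lambda/16$ or $Y_{i+1}\le9\Lambda/16$. In that case, at least one of successes $i$ and $i+1$ is costly.

*Step 2: A late success is often repeated.* Call a transmission in slot $\tau$ *late* if $v(\tau)\ge(1+\eta)W$. The actions in $(\tau,\tau+d]$ depend only on outcomes before $\tau$.

For $t$ in this interval, let $n$ be the number of transmissions in $[t-d,t-1]$. The age based on confirmed deliveries alone is at least $v(\tau)$. So $\hat v(t)\ge r^n(1+\eta)W$ after a late transmission. If slot $t$ is idle, then $n>\ln(1+\eta)/h\ge\eta/(4q)$.

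Apply this to the last idle slot of the interval, if there is one. The interval then contains at least $n-1$ transmissions. In all cases, it contains at least $\min\{d,\ \eta/(4q)-1\}\ge\eta/(8q)$ transmissions. A late success is therefore followed by another success within $d$ slots, with conditional probability at least $1-e^{-\eta/8}\ge\eta/16$.

*Step 3: Few transmissions are harmless.* Condition on all outcomes up to $\tau_i$, and follow the path on which all later transmissions fail. Call a transmission on this path *harmless* if it occurs after $\tau_i+\Lambda/2$, is not late, and carries a packet of age less than $\Lambda/16$.

Suppose that slot $t$ contains a harmless transmission. Then $\Lambda/2<v(t)<(1+\eta)W$, so $W>\Lambda/4$. All past successes are confirmed by slot $t$, so $v(t)\ge\hat v(t)\ge W$. The harmless transmissions therefore lie within $\eta W+1$ consecutive slots.

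Suppose that $n$ earlier harmless transmissions await feedback at $t$. Given the pair's information, one of them has succeeded with probability $1-r^n$. In that event the age is at most $\Lambda/16+d\le W/2$. Hence

$$W\le\hat v(t)\le(1-r^n)\frac W2+r^n(1+\eta)W,$$

which gives $nq\le2\eta$. Any $d$ consecutive slots thus contain at most $2\eta/q+1$ harmless transmissions. The probability that success $i+1$ is harmless is at most

$$(2\eta+q)\Big(\frac{\eta W}d+2\Big)\le\frac{12\eta^2\Lambda}d+6\eta\le\frac12.$$

*Step 4: Counting.* By Steps 1–3, given the outcomes up to $\tau_i$, one of successes $i$, $i+1$ and $i+2$ is costly with probability at least $\eta/32$. Costly successes therefore occur at rate at least $\eta\rho/96$. By (21),

$$\Xi\ge\frac{\Lambda^2}{32}\cdot\frac{\eta\rho}{96}\ge\frac{\eta\Lambda}{6144}.\qquad∎$$
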